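# Optimal Pruning of the DPO Computation Graph: Attention Drift Determines the Cost of an Unbiased Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning the computation graph of direct preference optimization (DPO) saves work, but pruning the forward pass ordinarily changes the objective. We determine how much of a transformer must be executed to estimate the gradient of the *unpruned* objective, given one forward pass of the reference model. The answer depends on how far the policy's attention has drifted from the reference's. For length $T$, depth $L$, and drift $K=1+\chi^2$ per layer, a gradient of constant variance costs $\min\{K^L,KT\}$ gate evaluations, up to polylogarithmic factors at fixed depth and polylogarithmic smoothness. We prove the corresponding law for every accuracy and every profile of drifts across layers. Our estimator is exactly unbiased, while the matching lower bound also covers biased estimators. A second tight law governs schemes that choose the pruned graph independently of the parameters. These are optimal at small drift and can lose a factor of nearly $T$ at larger drift. Under the strong exponential time hypothesis (SETH), our exponent at constant accuracy is optimal among all algorithms, even after arbitrary polynomial preprocessing.

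## 1 Introduction

DPO trains a policy by comparing its likelihoods on two responses with those of a frozen reference (Rafailov et al., 2023). On sequences of length $T$, each step evaluates and differentiates $\Theta(T^2)$ attention edges per head.

Wu et al. (2026) prune this step by sampling scored positions, response prefixes, and backward branches. They measure a $1.4\times$ speedup from the last of these. Their two forward interventions change the objective, and their optimality bound for prefixes is vacuous at the tested cutoff. All three retain a constant fraction of the attention graph, and all three sample independently of the parameters. This leaves a basic question: *what is the least computation that yields the gradient of the original objective, and can parameter-independent sampling attain it?*

We answer both parts using a resource that DPO already supplies. The reference is run on every pair, and its attention suggests where the policy will look. Let $K_j\in[1,T]$ bound the drift between the two models' attention in layer $j$, and put $K_{>j}=K_{j+1}\cdots K_L$. For root-mean-square error $\varepsilon\le1$, define

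$$
\begin{aligned}
N_j&=\min\{\varepsilon^{-2}K_{>j},\ \max(T,\varepsilon^{-2})\},\\
W(\varepsilon)&=\min\{T^2,\ \max_{1\le j\le L}K_jN_j\},\\
W^\circ(\varepsilon)&=\min\{T^2,\ \varepsilon^{-2}W(1)\}.
\end{aligned}\tag{1}
$$

Informally, layer $j$ requires $N_j$ samples from the policy's attention, and each sample requires inspecting $K_j$ edges.

The results are:

- an exactly unbiased estimator of the full DPO gradient with variance $\varepsilon^2$ and cost essentially $W(\varepsilon)$, together with an unconditional matching lower bound for pruning schemes (Theorems 1 and 3).
- matching bounds $W^\circ(\varepsilon)$ for parameter-independent pruning (Theorems 2 and 3).
- a SETH lower bound for arbitrary algorithms at constant accuracy, which also shows that the quadratic reference pass cannot be avoided (Theorem 4).

## 2 Related Work

**Stochastic backpropagation.** Randomized automatic differentiation samples paths of a linearized computation graph (Oktay et al., 2021). Related methods randomize vector–Jacobian products (Bakong et al., 2026) or estimate attention gradients by random walks (Haris, 2024). SUS backprop makes the attention backward pass linear in $T$ (Pankov and Harik, 2025), and LazyFlash samples backward blocks (Deng et al., 2026). These last two methods are unbiased but keep a dense policy forward pass. We also prune that pass and determine the optimal cost at a prescribed variance.

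**Complexity of attention.** Attention has quadratic lower bounds under SETH (Keles et al., 2023; Alman and Song, 2023), including for coarse approximation (Haverbeck et al., 2026). Almost-linear gradient algorithms exist when entries are sufficiently small (Alman and Song, 2024; Liang et al., 2024; Hu et al., 2025). They achieve inverse-polynomial entrywise error, so they remain preferable at very high precision within that regime. Our bounds cover the sharply peaked attention for which those lower bounds hold. The exponent of $T$ then depends on the *change* in attention from the reference.

**Nested Monte Carlo.** We use randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015), robust means (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016), and resampled importance sampling (Talbot et al., 2005). Syed and Wang (2023) apply telescoping recursively to nested expectations, assuming that every conditional law can be sampled. Here those laws depend on hidden states that have not been computed. The role of $\chi^2$ in one importance-sampling step is classical (Agapiou et al., 2017), and cached activations appear in graph-network sampling (Chen et al., 2018). Our estimator builds its own cache on demand. This is what makes the product of drifts in (1) saturate at $T$.

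## 3 Reference-Guided Graph Pruning

### 3.1 Formulation

A preference pair gives two sequences, indexed by $b\in\{+1,-1\}$, each with at most $T\ge2$ tokens including the prompt. We suppress $b$ where possible. A causal transformer with $L$ layers and $H$ heads computes

$$
\begin{aligned}
h^0_t&=e_t(\theta),\\
(z^{j,i}_{ts},v^{j,i}_{ts})&=\psi^{j,i}_{ts}(\theta,h^{j-1}_t,h^{j-1}_s),\qquad s\le t,\\
Z^{j,i}_t&=\sum_{s\le t}e^{z^{j,i}_{ts}},\qquad a^{j,i}_{ts}=e^{z^{j,i}_{ts}}/Z^{j,i}_t,\qquad o^{j,i}_t=\sum_{s\le t}a^{j,i}_{ts}v^{j,i}_{ts},\\
h^j_t&=f^j_t(\theta,h^{j-1}_t,o^{j,1}_t,\dots,o^{j,H}_t).
\end{aligned}\tag{2}
$$

At a position that predicts a response token, $u_t=U_t(\theta,h^L_t)$ is the policy–reference log-ratio. As in Wu et al. (2026), the reward $R_b$ is the mean of these ratios. The loss is

$$
\mathcal L=\ell(\Delta),\qquad \Delta=R_{+1}-R_{-1},\qquad \ell(x)=\log(1+e^{-\beta x}).
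$$

We call $e,\psi,f,U$ *gates*. This form includes rotary embeddings, attention biases, residual connections, smooth normalization, smooth feed-forward blocks, and LoRA.

**Regularity.** Norms are Euclidean or operator norms. There are known numbers $\rho\le\Lambda$, with $\Lambda\ge\max(2,H,\beta)$, such that the following holds at the current $\theta$:

- All true states $h$ and values $v$ have norm at most $\rho$.
- When each non-parameter argument lies in the ball of radius $\rho$, every gate and its first two derivatives have norm at most $\Lambda$. Derivatives are taken jointly in all arguments.

Write $\Gamma=\Lambda+L+\log T$. The symbol $P$ denotes $\Gamma^C$ for a sufficiently large absolute constant $C$, which may change between occurrences.

**Drift.** Let $\bar a$ denote reference attention. We are given $K_j\in[1,T]$ with

$$
K_j\ge\min\Bigl\{T,\ \max_{b,i,t}\sum_{s\le t}\frac{(a^{j,i}_{ts})^2}{\bar a^{j,i}_{ts}}\Bigr\}.\tag{3}
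$$

The sum equals $1+\chi^2(a\|\bar a)$. It is at most $e^{2\delta}$ if the two models' attention logits differ by at most $\delta$, however large the logits themselves are.

**Cost.** One reference pass stores the reference log-probabilities and an alias table for each attention row. It takes $O(LHT^2)$ operations and is never repeated. A *gate call* evaluates a gate or one of its vector–Jacobian products. An *operation* is a gate call, a table access, or an elementary vector operation in real arithmetic. Exact backpropagation also takes $O(LHT^2)$ operations.

All proofs are in Appendix A.

### 3.2 Stochastic Edge Pruning

The estimator keeps a *cache* of approximate states $\tilde h^j_t$, each of norm at most $\rho$. For now, treat it as a fixed table. It is *accurate below layer $j$* if all entries in layers $0,\dots,j-1$ have error at most $1/(2\Lambda)$.

Fix a row $(j,i,t)$ and suppress those indices. The procedure **Select** has three steps.

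1. Draw $k=\lceil K_j\rceil$ independent proposals $s_1,\dots,s_k$ from $p_s=\frac12\bar a_s+\frac1{2t}$.
2. Evaluate their logits $\tilde z_{s_r}$ at the cached states. Set $w_r=e^{\tilde z_{s_r}}/p_{s_r}$ and $\bar w=k^{-1}\sum_rw_r$.
3. Choose $s=s_r$ with probability proportional to $w_r$. Return $s$ and $\omega=\bar w e^{-\tilde z_s}$.

**Lemma 1 (Edge selection).** For every cache, $0<\omega\le2Te^{2\Lambda}$ and $\mathbb E[\omega\mathbf 1\{s=s'\}]=1$ for all $s'\le t$. If the cache is accurate below layer $j$, then $\mathbb E(\omega a_s)^2\le3e^4$.

Thus the drift is paid for with coarse evaluations, and only one edge needs further computation.

### 3.3 Stochastic Forward Pruning

We alternate between two standard constructions. Fix $J=O(\Gamma)$ such that an exact forward and backward pass costs at most $2^J$ operations. Fix $q=\lceil C\Gamma^2\rceil$ with $C$ sufficiently large.

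**Lemma 2 (Debiasing).** Let $A_n$, for $n=1,2,4,\dots,2^{J-1}$, be bounded estimators of a vector $x$ that can be computed exactly in $O(2^J)$ operations. Set $A_{2^J}=x$. Draw a level $I$ with $\Pr(I=r)=2^{-r}$ for $1\le r\le J$, and $I=0$ otherwise. Using independent runs, return

$$
Y=A_1+\mathbf 1\{I\ge1\}\,2^I(A_{2^I}-A_{2^{I-1}}).
$$

Then $\mathbb EY=x$. If $\mathbb E\|A_n-x\|^2\le\sigma^2/n$, then $\mathbb E\|Y-x\|^2\le14J\sigma^2$. If each $A_n$ with $n<2^J$ uses at most $cn$ units of some resource in expectation, then $Y$ uses at most $3Jc$, plus $O(1)$ expected operations for exact computation.

**Lemma 3 (Robust mean).** From $300nq$ independent copies of a vector with mean $x$ and variance at most $\sigma^2$, one can compute an estimate $\operatorname{Rob}_n$ that is within $\sigma/\sqrt n$ of $x$ with probability at least $1-e^{-q}$. It is an average of some of the copies and does not require knowing $\sigma$.

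Define **State**$(0,t)=h^0_t$. For $j\ge1$, let $\hat h_s(n)$ be $\operatorname{Rob}_{\lceil4\Lambda^2\rceil n}$ of State$(j-1,s)$, projected onto the ball of radius $\rho$. Then **State**$(j,t)$ is built as follows, with fresh randomness in every subcall.

1. *Edge.* Approximate $y_s=e^{z_{ts}}(1,v_{ts})$ by substituting $\hat h_t(n),\hat h_s(n)$ into $\psi$. Apply Lemma 2 to obtain $Y_s$.
2. *Row.* Draw $(s,\omega)$ by Select and return $\omega Y_s$.
3. *Normalization.* For each head, let $(\hat Z,\hat O)$ be $\operatorname{Rob}_{Pn}$ of step 2. Clip $\hat Z$ to $[e^{-\Lambda},Te^\Lambda]$. Set $\hat\zeta(n)=\log\hat Z$, and let $\hat o(n)$ be the projection of $\hat O/\hat Z$ onto the ball of radius $\rho$.
4. *Token.* Apply Lemma 2 to $f^j_t(\theta,\hat h_t(n),\hat o^1(n),\dots,\hat o^H(n))$. Return the average of $P$ independent results.

**Proposition 1 (Unbiased states).** For every cache, State$(j,t)$ has mean $h^j_t$. If the cache is accurate below layer $j$, its variance is at most $1$. In that case, $\hat o(n)$ and $\hat\zeta(n)$ are within $n^{-1/2}$ of $o$ and $\log Z$ with probability at least $1-e^{-q}$.

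### 3.4 Stochastic Backward Pruning

For a fixed vector $c$, write $V^j_t(c)=\nabla_\theta\langle c,h^j_t\rangle$. Set $(c^\theta,c^h,c_1,\dots,c_H)=(Df^j_t)^\top c$ and

$$
m_{is}=(m^\theta_{is},m'_{is},m''_{is})
=(D\psi^{j,i}_{ts})^\top\bigl(\langle c_i,v^{j,i}_{ts}-o^{j,i}_t\rangle,\ c_i\bigr)+\tfrac1H(c^\theta,c^h,0).
$$

Since $do=\sum_sa_s\bigl(dv_s+(v_s-o)\,dz_s\bigr)$, the chain rule gives

$$
V^j_t(c)=\sum_{i=1}^H\sum_{s\le t}a^{j,i}_{ts}\bigl[m^\theta_{is}+V^{j-1}_t(m'_{is})+V^{j-1}_s(m''_{is})\bigr].\tag{4}
$$

The procedure **Back**$(j,t,c)$ follows one term of this recursion. At $j=0$ it returns $(De_t)^\top c$. Otherwise it chooses a uniform head $i$ and draws $(s,\omega)$ by Select.

It then approximates $a^{j,i}_{ts}m_{is}$ using $\hat h_t(n)$, $\hat h_s(n)$, all the $\hat o(n)$, and the weight $\exp(\hat z-\hat\zeta^i(n))$. Here $\hat z$ is the logit at the estimated states. Lemma 2 turns these approximations into $(Y^\theta,Y',Y'')$. With equal probabilities, the procedure returns

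$$
H\omega\bigl[Y^\theta+2\,\mathrm{Back}(j-1,t,Y')\bigr]
\quad\text{or}\quad
H\omega\bigl[Y^\theta+2\,\mathrm{Back}(j-1,s,Y'')\bigr].
$$

**Proposition 2 (Unbiased backward walk).** For every cache, Back$(j,t,c)$ has mean $V^j_t(c)$ and norm at most $e^{O((j+1)\Gamma)}\|c\|$. If the cache is accurate below layer $j$, its second moment is at most $P^{j+1}\|c\|^2$.

### 3.5 Composition

**Algorithm 1: Pruned DPO gradient**

Start with an empty cache. When $\tilde h^j_t$ is first requested, compute $\operatorname{Rob}_{\lceil4\Lambda^2\rceil}$ of State$(j,t)$, project it onto the ball of radius $\rho$, and store it. This uses only cache entries in lower layers.

Return the average of $\lceil\Gamma^{CL}\varepsilon^{-2}\rceil$ repetitions of the following steps, which share the cache. Here $\hat h_t(n)$ is built from State$(L,t)$.

1. Define a margin sample by choosing a uniform response position on each side, debiasing $U_t(\theta,\hat h_t(n))$ at both, and subtracting.
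2. Obtain $\hat\lambda$ by debiasing $A_n=\ell'(\text{mean of }n\text{ margin samples})$.
3. Independently choose a uniform side $b$ and a uniform response position $t$ on it. Debias $\nabla U_t(\theta,\hat h_t(n))$ to obtain $(Y^\theta,Y^h)$.
4. Output $2b\hat\lambda\,[Y^\theta+\mathrm{Back}(L,t,Y^h)]$.

**Theorem 1 (Adaptive pruning).** For every $\varepsilon\in(0,1]$ there is an estimator $\hat g$ with

$$
\mathbb E\hat g=\nabla_\theta\mathcal L,\qquad \mathbb E\|\hat g-\nabla_\theta\mathcal L\|^2\le\varepsilon^2,
$$

that uses $\Gamma^{O(L)}W(\varepsilon)$ operations in expectation. It is Algorithm 1, or exact backpropagation when $W(\varepsilon)=T^2$. Unbiasedness holds even if the supplied $K_j$ violate (3).

SGD with this estimator therefore optimizes the original objective. Pruning adds at most $\varepsilon^2$ to the variance of each per-pair gradient and contributes no bias term.

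Call a scheme *parameter-independent* if it first draws a set of gates without access to the policy and afterwards calls only those gates. The draw may use the pair, the reference, and the stated bounds. Its *size* is the expected number of gates drawn. The sampling of Wu et al. (2026) has this form.

**Theorem 2 (Parameter-independent pruning).** A parameter-independent scheme attains the same mean and variance with size and expected cost $\Gamma^{O(L)}W^\circ(\varepsilon)$.

For this scheme, the graphs for all planned visits to a pair can be drawn before training. The attention tables can then be discarded.

**Corollary 1.** Suppose $\Lambda=\operatorname{polylog}T$ and $L=o(\log T/\log\log T)$. If $\sum_j\log K_j=o(\log T)$, an unbiased gradient of variance at most $\varepsilon^2$ costs $T^{o(1)}\varepsilon^{-2}$ operations. With no drift assumption, the same bound holds after one inference pass of the current policy.

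The second statement follows by taking the attention tables from that inference pass, which gives $K_j=1$.

## 4 Lower Bounds

### 4.1 Pruning Schemes

A *pruning scheme* is any randomized algorithm that accesses the policy only through gate calls. It may choose calls adaptively, evaluate gates on arbitrary inputs, and perform unlimited computation on the pair and the reference.

**Theorem 3 (Optimality of both laws).** Fix $L$. There is $c_L>0$ such that the following holds for all sufficiently large $T$, all $\varepsilon\le1/10$, and all $K_j\in[4,T]$. Suppose a pruning scheme has mean squared error at most $\varepsilon^2$ on all instances with these drift bounds, $H=\beta=1$, and $\Lambda=\operatorname{polylog}T$.

1. On some instance it makes at least $c_LW(\varepsilon)$ gate calls in expectation.
2. If it is parameter-independent, its size on some instance is at least $c_LW^\circ(\varepsilon)$.

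Raising smaller drift bounds to $4$ changes (1) by a factor of at most $4^L$.

The two laws agree when $\varepsilon^{-2}K_{>1}\le T$, and they agree up to constants whenever $\varepsilon$ is constant. Table 1 shows that they can otherwise differ by almost a factor of $T$.

| Drift per layer | Error | Adaptive | Parameter-independent |
|---|---|---|---|
| $T^{o(1)}$ | $\varepsilon\ge1/T$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $T^\kappa$, $0\le\kappa\le1$ | constant | $T^{\min(\kappa L,\,1+\kappa)}$ | $T^{\min(\kappa L,\,1+\kappa)}$ |
| $T^{1/(L-1)}$ | $T^{-1/2}$ | $T^{1+1/(L-1)}$ | $T^2$ |

*Table 1: Optimal costs at fixed $L\ge2$, up to factors $T^{o(1)}$.*

### 4.2 Arbitrary Algorithms

An algorithm that reads the weights could try to exploit their algebraic structure. The next result limits this possibility. We use randomized SETH: for every $\delta>0$, there is a clause width for which satisfiability on $N$ variables has no bounded-error algorithm running in time $2^{(1-\delta)N}\operatorname{poly}(N)$.

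Here the input embeddings are given with the pair, and the networks are one-head causal dot-product transformers whose width and $\Lambda$ are polylogarithmic in $T$. Time bounds may include polylogarithmic factors.

**Theorem 4 (Fine-grained optimality).** Assume randomized SETH, and fix $L$ and $\eta,C>0$.

1. Let $K_j=\max(4,T^{\kappa_j})$ with fixed $\kappa_j\in[0,1]$, and suppose
$$
\gamma:=\max_j\Bigl(\kappa_j+\min\Bigl\{1,\sum_{j'>j}\kappa_{j'}\Bigr\}\Bigr)\ge\eta .
$$
No algorithm can preprocess the pair and reference in time $T^C$ and then, given the policy weights, estimate $\nabla_\theta\mathcal L$ to root-mean-square error $1/10$ in expected time $T^{\gamma-\eta}$.
2. If $L\ge2$, preprocessing and one such estimate cannot together take expected time $T^{2-\eta}$, even when the policy equals the reference.

Theorem 1 attains $T^{\gamma+o(1)}$ after $T^{2+o(1)}$ preprocessing, so both exponents are optimal.

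In all our hard instances, the policy and reference have identical output distributions. A bound on their output KL divergence therefore cannot replace the bound on attention drift.

## 5 Conclusion

Given one reference pass, the policy's forward and backward computations can both be pruned without changing the DPO objective. The optimal cost multiplies attention drifts across layers until it saturates at the sequence length. Parameter-independent sampling attains this cost before saturation. Beyond it, adaptive selection can save a polynomial factor.

## Limitations

These are asymptotic results, and we report no measured speedups. The factor $\Gamma^{O(L)}$ is prohibitive at current model depths. Some exponential dependence on depth is necessary (Appendix A.6), but we do not determine its base. Costs hold in expectation, and the estimator occasionally runs a full pass. The adaptive scheme stores quadratic-size reference tables. We assume smooth gates and length-normalized rewards, and we measure absolute error. The unconditional lower bounds use attention biases accessible only through gates. For unrestricted algorithms, we prove optimality only at constant accuracy and under SETH.

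## A Proofs

### A.1 Proofs of Lemmas 1–3

*Lemma 1.* The bound on $\omega$ follows from $|\tilde z|\le\Lambda$ and $p_s\ge1/(2T)$. Given the proposals,

$$
\mathbb E[\omega\mathbf 1\{s=s'\}\mid s_1,\dots,s_k]
=\sum_{r:s_r=s'}\frac{w_r}{k\bar w}\,\bar we^{-\tilde z_{s'}}
=\frac{\#\{r:s_r=s'\}}{kp_{s'}},
$$

which has mean $1$.

An accurate cache gives $|\tilde z_s-z_s|\le1$ for all $s$. Hence $\omega a_s\le e^2X$, where $X=k^{-1}\sum_ra_{s_r}/p_{s_r}$. The two components of $p$ give

$$
\sum_s\frac{a_s^2}{p_s}\le2\min\Bigl\{T,\sum_s\frac{a_s^2}{\bar a_s}\Bigr\}\le2K_j.
$$

Since $\mathbb EX=1$, we get $\mathbb EX^2\le1+2K_j/k\le3$. ∎

*Lemma 2.* The expectation telescopes to $\mathbb EA_{2^J}=x$. Under the accuracy hypothesis, $\mathbb E\|A_{2^r}-A_{2^{r-1}}\|^2\le6\sigma^22^{-r}$. Therefore

$$
\mathbb E\|Y-x\|^2\le2\sigma^2+2\sum_{r=1}^J2^r\cdot6\sigma^22^{-r}\le14J\sigma^2.
$$

The expected resource use is at most $c+\sum_r2^{-r}(2^r+2^{r-1})c\le3Jc$. Exact computation occurs with probability $2^{-J}$. ∎

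*Lemma 3.* Form $3q$ group means of $100n$ copies each. Call a mean good if it is within $\delta=\sigma/(3\sqrt n)$ of $x$. By Chebyshev's inequality, each is good with probability at least $0.91$. By Hoeffding's inequality, a strict majority is good except with probability $e^{-6q(0.41)^2}\le e^{-q}$.

Return the group mean that is the center of the smallest ball containing a strict majority of the means. When a strict majority is good, this ball has radius at most $2\delta$ and contains a good mean. Its center is then within $3\delta$ of $x$. ∎

### A.2 Proofs of Propositions 1 and 2

We use one observation repeatedly. Every gate is evaluated at projected inputs, so each plug-in approximation has error at most $e^{O(\Gamma)}$ times the scale stated for it, even when a robust mean fails. Also $n\le2^J=e^{O(\Gamma)}$. A failure probability of $O(H)e^{-q}$ therefore contributes at most $1/n$ times the squared scale to the mean squared error. These worst-case bounds do not depend on $q$.

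*Proposition 1.* Unbiasedness follows from Lemma 2 in step 4, for every cache. For the other claims, assume the cache is accurate and induct on $j$. The case $j=0$ is exact.

By induction and Lemma 3, each $\hat h_s(n)$ has error at most $1/(2\Lambda\sqrt n)$ except with probability $e^{-q}$. When both estimates in step 1 succeed, $(z,v)$ has error at most $n^{-1/2}$. The approximation to $y_s$ then has error at most $Pe^{z_{ts}}/\sqrt n$. The observation above, at scale $e^{z_{ts}}$, and Lemma 2 give

$$
\mathbb EY_s=y_s,\qquad \mathbb E\|Y_s\|^2\le Pe^{2z_{ts}}.
$$

Condition on the output of Select and apply Lemma 1:

$$
\mathbb E[\omega Y_s]=Z(1,o),\qquad
\mathbb E\|\omega Y_s\|^2\le PZ^2\,\mathbb E(\omega a_s)^2\le PZ^2.
$$

Step 3 therefore estimates $Z(1,o)$ within $\delta Z$, where $\delta=1/(4(1+\rho)\sqrt n)$, except with probability $e^{-q}$. Clipping can only move $\hat Z$ toward $Z$. On success,

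$$
|\log\hat Z-\log Z|\le2\delta,\qquad
\Bigl\|\frac{\hat O}{\hat Z}-o\Bigr\|=\frac{\|\hat O-\hat Zo\|}{\hat Z}\le2\delta(1+\rho).
$$

Both bounds are at most $n^{-1/2}$, and projection cannot increase the second error. Since $f$ is $\Lambda$-Lipschitz, the approximation in step 4 has mean squared error at most $P/n$. Lemma 2 gives variance at most $P$, and averaging reduces it to $1$. ∎

*Proposition 2.* Given $(i,s,\omega)$, Lemma 2 gives $\mathbb EY=a^{j,i}_{ts}m_{is}$. The recursive call uses fresh randomness, and $V^{j-1}$ is linear in its argument. Induction, Lemma 1, and (4) prove unbiasedness.

The quantities $H$, $\omega$, $2^J$, and the plug-in attention weight are all at most $e^{O(\Gamma)}$. This gives the deterministic bound by induction.

Now assume the cache is accurate. As a function of $(h_t,h_s,o^1,\dots,o^H)$ on the product of balls, $m_{is}$ is bounded by $P\|c\|$ and is $P\|c\|$-Lipschitz. When the robust means succeed, the logarithm of the plug-in weight is within $2/\sqrt n$ of $\log a^{j,i}_{ts}$. The approximation thus has error at most $Pa^{j,i}_{ts}\|c\|/\sqrt n$.

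Since $a^{j,i}_{ts}\ge e^{-2\Lambda}/T$, the opening observation applies at scale $a^{j,i}_{ts}\|c\|$. Hence

$$
\mathbb E\bigl[\|Y\|^2\mid i,s,\omega\bigr]\le P(a^{j,i}_{ts})^2\|c\|^2.
$$

Let $\sigma_j^2$ be the supremum of $\mathbb E\|\mathrm{Back}(j,t,c)\|^2/\|c\|^2$. Lemma 1 gives $\sigma_j^2\le P(1+\sigma_{j-1}^2)$, and $\sigma_0^2\le\Lambda^2$. ∎

### A.3 Proof of Theorem 1

*Mean and variance.* Give each cache entry its own random seed. Filling entries on demand is then equivalent to filling the whole table in increasing layer order before the repetitions begin.

Conditional on accuracy below layer $j$, each entry of layer $j$ is inaccurate with probability at most $e^{-q}$. The whole cache is therefore accurate except with probability $2LTe^{-q}$.

Fix any cache. Lemma 2 gives $\mathbb E\hat\lambda=\ell'(\Delta)$. Lemma 2 and Proposition 2 show that $2b[Y^\theta+\mathrm{Back}(L,t,Y^h)]$ has mean $\nabla_\theta\Delta$. These two factors are independent given the cache. Each repetition thus has conditional mean $\nabla_\theta\mathcal L$. This argument does not use (3).

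For an accurate cache, a margin sample has mean $\Delta$ and variance at most $P$. Since $|\ell'|\le\beta$ and $|\ell''|\le\beta^2/4$, Lemma 2 gives $\mathbb E\hat\lambda^2\le P$. Likewise $\mathbb E\|(Y^\theta,Y^h)\|^2\le P$. By Proposition 2, one repetition has second moment $\Gamma^{O(L)}$.

For every cache, one repetition has norm at most $e^{O(L\Gamma)}\le e^{O(\Gamma^2)}$. By the choice of $q$, inaccurate caches contribute at most $1$ to the second moment. The repetitions are conditionally independent, and their conditional mean does not depend on the cache. Their average therefore has variance at most $\varepsilon^2$.

*Cost.* Let $S_j$ be the expected total number of calls to State or Back at layer $j$, including those made to fill the cache. Then $S_L\le\Gamma^{O(L)}\varepsilon^{-2}=\Gamma^{O(L)}N_L$.

Each call nests only a constant number of applications of Lemmas 2 and 3 before reaching the next layer. It therefore directly makes at most $P$ calls at layer $j-1$, $P$ calls to Select, and $P$ other operations, in expectation. These bounds hold conditionally on everything preceding the call.

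Select takes $O(K_j)$ operations and requests at most $3K_j$ entries of layer $j-1$. At most $2T$ entries in that layer are ever filled, each with at most $P$ calls and $P$ other operations. By concavity of the minimum,

$$
S_{j-1}\le PS_j+P\min\{2T,\ 3PK_jS_j\}.\tag{5}
$$

Extend (1) to $j=0$. Then $N_{j-1}\ge\max\{N_j,\min(T,K_jN_j)\}$. If $S_j\le\alpha N_j$ with $\alpha\ge1$, (5) gives $S_{j-1}\le4P^2\alpha N_{j-1}$. Thus $S_j\le\Gamma^{O(L)}N_j$ for every $j$.

Since $N_0\le K_1N_1$, the total expected cost is at most $\Gamma^{O(L)}\max_jK_jN_j$. Exact backpropagation supplies the cap $T^2$. ∎

### A.4 Proof of Theorem 2

It suffices to treat $\varepsilon=1$. For smaller $\varepsilon$, average $\lceil\varepsilon^{-2}\rceil$ independent schemes or retain the whole graph.

Modify Algorithm 1 so that all cache entries on the same side and in the same layer share one seed. Different layers and the final repetitions still use independent seeds. Each seed assigns independent random variables to the nodes of a recursion tree. These variables specify the debiasing levels, the uniform choices, and the uniform numbers used by Select. A proposal is obtained by passing its uniform numbers through the table of the relevant row.

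Each individual cache entry has the same conditional law as before, given the lower layers. Appendix A.3 used only a union bound within each layer, so its mean and variance analysis still applies.

The shape of every recursion tree is now fixed by the seeds, independently of the policy. Only the tokens at which its nodes execute depend on the policy. Assign each node a set of *possible tokens*, working down from layer $L$:

- A node at layer $L$ has one possible token, its sampled response position.
- A child of a layer-$j$ node executes at its parent's token or at the output of a specified Select call. This gives at most $3K_j$ possibilities for each possible token of the parent.
- A root node used to fill layer $j-1$ is assigned every token that a layer-$j$ Select call could request on that side.

These sets depend only on the seeds, the pair, and the reference. Let $\nu_j$ count the nodes at layer $j$, and let $X_j$ be the sum of their set sizes. A node's own random variables are independent of its set of possible tokens. Consequently,

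$$
\mathbb E\nu_{j-1}\le P\,\mathbb E\nu_j+2P,\qquad
\mathbb EX_{j-1}\le6P^2K_j\,\mathbb EX_j,\qquad X_j\le T\nu_j.
$$

At layer $L$, both expectations are $\Gamma^{O(L)}$. It follows that $\mathbb EX_j\le\Gamma^{O(L)}\min(K_{>j},T)$.

Retain the sampled output gates. For every node and possible token, retain its token or embedding gate and the edges to its proposals. If any debiasing level equals $J$, retain the whole graph. This last rule adds $O(1)$ expected gates per use of Lemma 2. The expected size is at most

$$
\Gamma^{O(L)}\max_jK_j\min(K_{>j},T)=\Gamma^{O(L)}W(1).
$$

A State node executed twice at the same token returns the same value, which can be stored. Back nodes are executed only once. The expected cost therefore obeys the same bound. ∎

### A.5 The Hard Instances

Fix a layer $j_*$, positive integers $M,G,\bar D,k_{j_*+1},\dots,k_L$, and an even $k\ge2$. Put $n=M\prod_{j>j_*}k_j$. Assume $T\ge8$ and

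$$
G(k+1)+Ln+1\le T.\tag{6}
$$

**Tokens.** The sequence begins with $G$ groups, each containing $k$ *keys* and one *dummy*. Every key has label $1$ or $2$. All other tokens have label $0$.

Next comes a forest, listed in increasing level. It has $M$ roots at level $L$ and $n$ leaves at level $j_*$. A node at level $j>j_*$ has $k_j$ children. We regard all keys and dummies as children of every leaf.

**Values.** There is one head and no feed-forward block. Layers below $j_*$ have zero weights. Layer $j\ge j_*$ writes its attention output into a previously zero residual coordinate $\varphi^j$. Its value at $s$ is the label of $s$ if $j=j_*$, and $\varphi^{j-1}_s$ otherwise. All these numbers lie in $[0,2]$.

**Logits.** In layer $j$, only nodes of level $j$ have nonzero queries. All other rows are uniform in both models. Put $B=12\lceil\log T\rceil$.

Give each sibling class a distinct binary code of length $O(\log T)$, treating the roots as one class. Store in each token's embedding its own class code and its children's class code, using separate coordinates for each level. For a level-$j$ node $t$, the reference logit to $s$ is $-9B\bar D$ times the Hamming distance between the code of $t$'s children and the code of $s$. This is a dot product of features. It is $0$ on children and at most $-9B\bar D$ elsewhere.

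In these rows, the policy adds

$$
-BD_{ts}\quad(j=j_*),\qquad B\varphi^{j-1}_s\quad(j>j_*).
$$

Here $D_{ts}$ is $1/2$ for dummies, $0$ for forest tokens, and an integer in $[0,\bar D]$ for keys. A leaf–key pair with $D_{ts}=0$ is a *needle*. A leaf with a needle is *marked*. We use two types of instance.

- **Type I:** $G=1$, all key labels are $1$, and the needles are arbitrary.
- **Type II:** $\bar D=1$, and half of each group's keys have each label. Each tree has exactly one marked leaf, which has exactly one needle per group.

For a forest node $t$, let $\mu_t$ be the mean needle label of a marked leaf in its subtree, or $0$ if there is none. This is well defined for both types. Let $\bar\mu$ be the mean of $\mu_t$ over the roots.

**Output.** The roots are the positions predicting the $M$ response tokens. The chosen response is $+^M$ and the rejected response is $-^M$. Both symbols have the same input embedding, so the two sides have identical states. Their output logits are $\pm\vartheta\varphi^L_t/2$, where the trainable scalar $\vartheta$ equals $0$ in both models. With $\beta=1$,

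$$
-2\,\partial_\vartheta\mathcal L=\frac1M\sum_{t\text{ a root}}\varphi^L_t.\tag{7}
$$

The gates are bounded-degree polynomials and a two-class log-softmax. The width and $\Lambda$ are polynomial in $L,\bar D,\log T$.

**Lemma 4.** The drift is at most $k+2$ in layer $j_*$, at most $k_j+1$ in layer $j>j_*$, and $1$ below $j_*$. Moreover,

$$
|2\,\partial_\vartheta\mathcal L+\bar\mu|\le4LT^{-5}.
$$

*Proof.* Consider a row with nonzero query, and write $\bar z_s$ for its reference logits. The added terms have magnitude at most $2B\bar D$. Thus $a_s\le e^{\bar z_s+4B\bar D}$ and $\bar a_s\ge e^{\bar z_s}/T$. Non-children have total policy weight at most $T^{-5}$, and they contribute at most $T^2e^{-B\bar D}\le T^{-10}$ to (3).

On children, $1/\bar a_s$ is at most the number of children plus $T^{-5}$. Using $\sum_sa_s^2\le1$ proves the drift bound for $j>j_*$. At a leaf, at least $G$ children tie for the largest logit, so $\sum_sa_s^2\le1/G$. Its drift is therefore at most $k+2$.

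At a leaf, the largest logits belong to the needles if it is marked and to the dummies otherwise. All other children trail by at least $B/2$, so their total weight is at most $Te^{-B/2}\le T^{-5}$. Including non-children gives $|\varphi^{j_*}_t-\mu_t|\le4T^{-5}$.

Suppose the children of an internal node have errors at most $\delta\le1/4$. Those with positive $\mu$ share one value, which is at least $1$. If such children exist, their logits exceed those of the other children by at least $B/2$. In either case the parent's error is at most $\delta+4T^{-5}$. Induction and (7) finish the proof. ∎

### A.6 Proof of Theorem 3

**Lemma 5.** Each of $\nu$ blocks has $Q$ positions, half labeled $1$ and half labeled $2$. Each block independently contains one uniformly placed needle. A query tests one position. An algorithm making at most $\nu Q/16$ queries in expectation has mean squared error at least $1/(9\nu)$ for the mean needle label.

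*Proof.* Condition on the algorithm's randomness and ignore repeated queries. Given the transcript, the needles remain independent. Each undiscovered needle is uniform on the unqueried positions of its block.

Call a block unresolved if it received at most $Q/4$ queries and its needle was not found. Each label then has posterior probability at least $1/3$, so the posterior variance is at least $2/9$.

With the other needles fixed, the order of queries within a block is fixed until its needle is found. The probability of finding it in the first $\lfloor Q/4\rfloor$ queries is therefore at most $1/4$. By the query budget, at most $\nu/4$ blocks receive more than $Q/4$ queries in expectation. Thus at least $\nu/2$ blocks are unresolved in expectation. The expected posterior variance of the mean label is at least $(2/9)(\nu/2)/\nu^2$. ∎

*Reduction.* Assume $\varepsilon\ge1/T$, since both laws already equal $T^2$ at $\varepsilon=1/T$. Use a Type II instance with independent uniform choices of marked leaves and needles. Implement $D$ as an attention bias. Everything else is public, and a gate call reveals at most one entry of $D$.

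Put $x=\varepsilon^{-2}/100\ge1$ and suppose $MG\le x$. By Lemma 4, $-2\hat g_\vartheta$ estimates $\bar\mu$ with mean squared error at most $9\varepsilon^2<1/(9MG)$. We obtain the lower bound

$$
nGk/16\tag{8}
$$

in each of three cases.

1. *Any scheme, with $G=1$.* Apply Lemma 5 with one block per tree and $Q=nk/M$.
2. *Any scheme, with $n=M$.* Apply Lemma 5 with one block per leaf and group, and $Q=k$.
3. *A parameter-independent scheme of size $S$.* Reveal the marked leaves for free. Only their rows of $D$ remain unknown. Each leaf is marked with probability $M/n$, independently of the retained set, so at most $SM/n$ retained gates lie in those rows in expectation. Lemma 5, with $MG$ blocks of size $k$, gives $SM/n>MGk/16$.

*Parameters.* Let $\asymp$ hide constants depending only on $L$. Fix any $j_*$, and set

$$
k=2\lfloor K_{j_*}/4\rfloor,\qquad T'=\frac T{4L},\qquad G_{\max}=\Bigl\lfloor\frac{T/2+1}{k+1}\Bigr\rfloor\asymp\frac T{K_{j_*}}.
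$$

Given $M\le T'$, choose $k_L,k_{L-1},\dots,k_{j_*+1}$ in turn. Take each as large as possible subject to $k_j\le K_j/2$ and to the running product, including $M$, staying at most $T'$. If the second constraint ever binds, that product is at least $T'/2$. Hence

$$
n\asymp\min(T,MK_{>j_*}).\tag{9}
$$

For $G\le G_{\max}$, condition (6) holds, and Lemma 4 gives the required drift bounds.

For general schemes with $x\le T'$, take $G=1$ and $M=\lfloor x\rfloor$. Then (8) has order $K_{j_*}N_{j_*}$.

For general schemes with $x>T'$, instead take all $k_j=1$, $M=n=\lfloor T'\rfloor$, and $G=\min(G_{\max},\lfloor x/M\rfloor)$. Then (8) has order $\min(T^2,xK_{j_*})$, and $N_{j_*}\asymp x$. Maximizing over $j_*$ proves part 1.

For parameter-independent schemes, take $G=\min(G_{\max},\lfloor x\rfloor)$ and $M=\lfloor\min(T',x/G)\rfloor$, and use (9). If $G=\lfloor x\rfloor$, then (8) has order $xK_{j_*}\min(T,K_{>j_*})$. Otherwise $Gk\asymp T$, and (8) has order $\min(T^2,xK_{j_*}K_{>j_*})$. Both are at least a constant times

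$$
\min\{T^2,\ xK_{j_*}\min(T,K_{>j_*})\}.
$$

Maximizing over $j_*$ proves part 2. ∎

**Remark (depth).** Bound (8) does not require fixed $L$. Take $j_*=M=G=1$ and $k=k_j=2$. For $L\ge2$ and $T\ge L2^L$, this forces $2^L/16$ gate calls at drift at most $4$ and error $1/10$.

### A.7 Proof of Theorem 4

We use the split-and-list reduction of Williams (2005). As in Abboud and Vassilevska Williams (2014), an unbalanced split absorbs the preprocessing time.

*Part 1.* Take a formula of fixed clause width with $N$ variables and $\bar D=\operatorname{poly}(N)$ clauses. Set $T=\lceil2^{N/(2C+4)}\rceil$. Use a Type I instance with $M=1$, with $j_*$ attaining $\gamma$, and with $k,k_j$ chosen as in (9). Then $nk\asymp T^\gamma$ and $nk\le T^2\le2^N$.

Split the variables into sets of sizes $\lfloor\log_2n\rfloor$, $\lfloor\log_2k\rfloor$, and the remainder. Encode a partial assignment by the vector in $\{0,1\}^{\bar D}$ marking the clauses it does not satisfy. Store vectors $\xi_t$ for all assignments to the first set in the leaves, and vectors $\xi'_s$ for all assignments to the second set in the keys. Repeat vectors to fill unused positions.

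For each assignment to the third set, with vector $\xi''$, define a policy by

$$
D_{ts}=\xi_t^\top\operatorname{diag}(\xi'')\,\xi'_s
$$

on leaf–key pairs. This is a dot-product logit with $\xi''$ in the query weights. The dummy term uses one further coordinate. The pair and reference do not depend on $\xi''$, and the width and $\Lambda$ are polylogarithmic in $T$.

A needle exists exactly when the third partial assignment extends to a satisfying assignment. By Lemma 4 and Markov's inequality, thresholding $-2\hat g_\vartheta$ at $1/2$ decides this with error probability at most $0.18$ for large $T$. Stopping after ten times the expected running time adds at most $0.1$. A majority vote over $O(N)$ independent preprocessings and queries makes all answers correct with probability at least $2/3$.

There are at most $4\cdot2^N/(nk)=O(2^NT^{-\gamma})$ policies to test. The total time is

$$
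\operatorname{poly}(N)\bigl(T^C+2^NT^{-\eta}\bigr)\le\operatorname{poly}(N)\,2^{(1-\delta)N},
\qquad\delta=\min\Bigl\{\frac12,\frac\eta{2C+4}\Bigr\}.
$$

Since $\delta$ does not depend on the clause width, this contradicts SETH.

*Part 2.* Assume $N$ is even and $\eta\le1$. Take $j_*=L-1$, $M=G=1$, $n=k=k_L=2^{N/2}$, and $T=(L+3)n$. Split the variables equally between leaves and keys, and let $\xi''$ be the all-ones vector.

Use the resulting policy as its own reference. Its outputs are still uniform, so (7) and the gradient bound of Lemma 4 are unchanged. One gradient estimate decides satisfiability with bounded error. Total time $T^{2-\eta}$ would give an algorithm running in $2^{(1-\eta/2)N}\operatorname{poly}(N)$, again contradicting SETH. ∎
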